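\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\iprod}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Simple Analysis of Augmented Lagrangian Methods for Time-varying Constrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the regret and constraint violation bounds that Liu, Xiao and Zhang obtained for their model-based augmented Lagrangian methods (MALM), with and without feedback delay. The known analysis controls the multipliers by a drift argument over long windows of rounds. We instead add to the squared multiplier the squared distances from the latest decisions to the Slater point. This sum decreases whenever the multiplier is large, so it suffices to inspect the round at which it is maximal. The proof uses no auxiliary drift lemma, and it implies the original theorems with their explicit constants. For horizon $T$ and delay $\tau$, it also improves the constraint violation bound from $\cO((\tau+1)^{3/2}\sqrt{T})$ to $\cO(\sqrt{(\tau+1)T})$, for the same algorithm and the same stepsizes.
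\end{abstract}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{O}{nline} convex optimization (OCO) describes a player who must act before seeing the data by which the action is judged \cite{Zi2003}. When the constraints change over time together with the losses, an algorithm is assessed over $T$ rounds by its \textit{regret} and its \textit{constraint violation}. These cannot both be sublinear if the benchmark is feasible only on average \cite{MTY2009}, so the benchmark is required to be feasible in every round.

Under Slater's condition, Neely and Yu \cite{NYu2017} bounded both quantities by $\cO(\sqrt{T})$ for a virtual-queue algorithm. Without this condition, the algorithms in \cite{SV2024,YLL2026} attain $\cO(\sqrt{T})$ regret and $\cO(\sqrt{T}\log T)$ violation. For feedback delayed by $\tau$ rounds, a saddle-point method with $\cO(\sqrt{\tau T})$ regret and $\cO(\tau^{1/4}T^{3/4})$ violation was given in \cite{CZP2021}, and bounds that depend on the variation of the constraints were derived in \cite{WLDBA2021}. Liu, Xiao and Zhang \cite{LXZ2022} combined the proximal method of multipliers \cite{Rockafellar76} with the models of \cite{AD2019}. Their main result is that the resulting model-based augmented Lagrangian methods (MALM) have $\cO(\sqrt{(\tau+1)T})$ regret and $\cO((\tau+1)^{3/2}\sqrt{T})$ violation, with stepsizes that depend only on $T$ and $\tau$.

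The difficult step in \cite{NYu2017} and \cite{LXZ2022} is to bound the multipliers. The one-round estimate for the squared multiplier contains a difference of squared distances to the Slater point, which can outweigh the negative term supplied by Slater's condition. The usual remedy is to sum over a long window so that these differences telescope, and then to control the motion of the multiplier inside the window; see also \cite{YNW2017,VILT2019}. The simplest version known to us is \cite[Theorem 2]{NYu2017}, an induction combined with an argument by contradiction over about $\sqrt{T}$ rounds, for a different algorithm and without delay. In \cite{LXZ2022}, the window estimate is passed to a separate drift lemma from \cite{ZLX2022}, and the window length is tuned afterwards.

This paper makes two contributions.
\begin{itemize}
\item We prove the theorems of \cite{LXZ2022} without a multi-step drift argument. Once the distances to the Slater point are made part of the Lyapunov function, the multiplier bound can be read off at the maximum of that function. The whole analysis consists in testing one optimality condition at three points: the reference decision, the Slater point and the benchmark.
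\item We obtain stronger bounds from this proof. The violation is $\cO(\sqrt{(\tau+1)T})$, with no explicit dependence on the number of constraints. The bound on the values of the models and the condition that $T$ be large, both assumed in \cite{LXZ2022}, are not needed.
\end{itemize}

Several ingredients are classical. The optimality condition is the saddle-point property of the proximal method of multipliers \cite{Rockafellar76}. Sums of squared primal and dual distances are the standard energy of saddle-point methods, and were used for continuous-time OCO in \cite{PR2017}. Including the delayed states is the Lyapunov--Krasovskii device of control theory. A one-step threshold argument under Slater's condition bounds the multipliers of the offline dual subgradient method in \cite{NO2009}, and summing a drift inequality to bound an average queue length is routine \cite{Neely2010}. The passage from multipliers to violation follows \cite{NYu2017,LXZ2022}. What we add is the use of the threshold argument on the energy centered at the Slater point, in place of the window argument.

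Section \ref{sec:nodelay} recalls the problem and MALM, and states the result without delay. Section \ref{sec:delay} contains the proof for an arbitrary delay. Section \ref{sec:compare} checks that the bounds of \cite{LXZ2022} follow, and Section \ref{sec:conclude} concludes.

\section{MALM for Constrained OCO without Feedback Delay}\label{sec:nodelay}
\subsection{Problem Statement}
Let $\cC$ be a closed convex subset of a finite-dimensional real Hilbert space. In round $t\in[T]:=\{0,\ldots,T-1\}$, the player chooses $x_t\in\cC$ and then learns a loss $f_t$ and a constraint mapping $g_t=(g_t^{(1)},\ldots,g_t^{(p)})$. Let $x^*$ minimize $\sum_{t\in[T]}f_t(x)$ among the points $x\in\cC$ with $g_t(x)\leq0$ for all $t\in[T]$, and put
\begin{align*}
\Reg(T)&:=\sum_{t=0}^{T-1}[f_t(x_t)-f_t(x^*)],\\
\Vio^{(i)}(T)&:=\sum_{t=0}^{T-1}g_t^{(i)}(x_t),\quad i=1,\ldots,p.
\end{align*}
On $\R^p$, inequalities and the positive part $[\cdot]_+$ are componentwise, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$ norm. The assumptions are taken from \cite{LXZ2022}.

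\begin{assumption}\label{assu:bounded}
The diameter of $\cC$ is at most $D$.
\end{assumption}
\begin{assumption}\label{assu:subgradient}
All $f_t$ and $g_t^{(i)}$ are continuous and convex. Their subgradients at points of $\cC$ have norm at most $\kappa_f$ and $\kappa_g$, respectively.
\end{assumption}
\begin{assumption}\label{assu:slater}
For some $\widehat{x}\in\cC$ and $\varepsilon_0>0$, we have $g_t^{(i)}(\widehat{x})\leq-\varepsilon_0$ for all $t$ and $i$.
\end{assumption}
Throughout the paper, we write
\[
B:=2\kappa_fD/\varepsilon_0.
\]

\subsection{Algorithm and Main Result}
MALM replaces $f_t$ and $g_t^{(i)}$ by \textit{models} $F_{t,x}$ and $G^{(i)}_{t,x}$ built at a reference point $x\in\cC$. Examples are the linearizations at $x$ and the functions themselves.

\begin{assumption}\label{assu:model}
The models $F_{t,x}$ and $G^{(i)}_{t,x}$ are convex minorants of $f_t$ and $g_t^{(i)}$, respectively, and agree with them at $x$.
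\end{assumption}

We abbreviate $F_t:=F_{t,x_t}$ and $G_t:=(G^{(1)}_{t,x_t},\ldots,G^{(p)}_{t,x_t})$. For $\sigma>0$, the augmented Lagrangian of round $t$ is
\[
\cL_{t,\sigma}(x,\lambda):=F_t(x)+\frac{\|[\lambda+\sigma G_t(x)]_+\|^2-\|\lambda\|^2}{2\sigma}.
\]
Given $\alpha>0$, $x_0\in\cC$ and $\lambda_0=0$, MALM \cite[Algorithm 1]{LXZ2022} computes
\begin{equation}\label{eq:MALM0}
\begin{aligned}
x_{t+1}&=\argmin_{x\in\cC}\Big\{\cL_{t,\sigma}(x,\lambda_t)+\frac{\alpha}{2}\|x-x_t\|^2\Big\},\\
\lambda_{t+1}&=[\lambda_t+\sigma G_t(x_{t+1})]_+.
\end{aligned}
\end{equation}
The next theorem is the case $\tau=0$ of Theorems \ref{th:regret} and \ref{th:constraint}, which are proved in Section \ref{sec:delay}.

\begin{theorem}\label{th:MALM}
Under Assumptions \ref{assu:bounded}--\ref{assu:model}, for every $T\geq1$ and every $i$, the method \eqref{eq:MALM0} with $\alpha=\sqrt{T}$ and $\sigma=1/\sqrt{T}$ satisfies
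\begin{align*}
\Reg(T)&\leq\frac{\kappa_f^2+D^2}{2}\sqrt{T},\\
\Vio^{(i)}(T)&\leq\Big[\sqrt{B^2+D^2}+\kappa_g(\kappa_f+\kappa_gB)\Big]\sqrt{T}
+\frac{\kappa_g^2D^2}{2\varepsilon_0}.
\end{align*}
\end{theorem}

\section{MALM for Constrained OCO with Feedback Delays}\label{sec:delay}
\subsection{Problem Statement and Algorithm}
Now let $f_t$ and $g_t$ be revealed only after $x_{t+\tau}$ has been played, where $0\leq\tau<T$ as in \cite{LXZ2022}. The delayed method \cite[Algorithm 2]{LXZ2022} starts from $x_0=\cdots=x_\tau\in\cC$ and $\lambda_\tau=0$. For $t=\tau,\ldots,\tau+T-1$, it computes
\begin{equation}\label{eq:MALM}
\begin{aligned}
x_{t+1}&=\argmin_{x\in\cC}\Big\{\cL_{t-\tau,\sigma}(x,\lambda_t)+\frac{\alpha}{2}\|x-x_{t-\tau}\|^2\Big\},\\
\lambda_{t+1}&=[\lambda_t+\sigma G_{t-\tau}(x_{t+1})]_+.
\end{aligned}
\end{equation}
Put $m:=\tau+1$. From here on, the stepsizes are those of \cite{LXZ2022}:
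\begin{equation}\label{eq:stepsize}
\sigma=1/\alpha=\sqrt{m/T},\quad\text{so that}\quad\sigma T=m/\sigma=\sqrt{mT}.
\end{equation}

It is convenient to index each update by the functions it uses. Let $\mu_t:=\lambda_{t+\tau}$, so that $\mu_0=0$. Then \eqref{eq:MALM} says that, for $t\in[T]$, the decision $x_{t+m}$ minimizes
\[
\phi_t(x):=2\sigma F_t(x)+\|[\mu_t+\sigma G_t(x)]_+\|^2+\|x-x_t\|^2
\]
over $\cC$, and that
\begin{equation}\label{eq:mu}
\mu_{t+1}=[\mu_t+\sigma G_t(x_{t+m})]_+.
\end{equation}

\subsection{Properties of Model}
Let $x\in\cC$ and $u\in\partial F_{t,x}(x)$. The affine function $f_t(x)+\iprod{u}{\cdot-x}$ lies below $F_{t,x}$, and hence below $f_t$. Thus $u\in\partial f_t(x)$ and $\|u\|\leq\kappa_f$. The constraints are treated in the same way, so for all $x,y\in\cC$,
\begin{align}
f_t(x)-\kappa_f\|y-x\|&\leq F_{t,x}(y)\leq f_t(y),\label{eq:F}\\
g^{(i)}_t(x)-\kappa_g\|y-x\|&\leq G^{(i)}_{t,x}(y)\leq g^{(i)}_t(y).\label{eq:G}
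\end{align}
In particular, two values of $f_t$ on $\cC$ differ by at most $\kappa_fD$.

\begin{remark}
We keep the conventions implicit in \cite[Section III]{LXZ2022}. The minimum in \eqref{eq:MALM} is attained, a model is subdifferentiable at its reference point, and it is a minorant on the set over which subgradients are defined. Below, Assumptions \ref{assu:subgradient} and \ref{assu:model} are used only through \eqref{eq:F}, \eqref{eq:G} and the convexity of the models on $\cC$.
\end{remark}

\subsection{Performance Analysis}
For $y\in\cC$ and $0\leq t\leq T$, define the energy
\[
V_t(y):=\|\mu_t\|^2+\sum_{j=t}^{t+\tau}\|x_j-y\|^2.
\]
By Assumption \ref{assu:bounded},
\begin{equation}\label{eq:sandwich}
\|\mu_t\|^2\leq V_t(y)\leq\|\mu_t\|^2+mD^2.
\end{equation}
The first lemma bounds the step length $d_t:=\|x_{t+m}-x_t\|$ and the change of energy in one update.

\begin{lemma}\label{lem:step}
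Under Assumptions \ref{assu:subgradient} and \ref{assu:model}, for all $t\in[T]$ and $y\in\cC$,
\begin{equation}\label{eq:length}
d_t\leq\sigma(\kappa_f+\kappa_g\|\mu_{t+1}\|_1)
\end{equation}
and
\begin{equation}\label{eq:energy}
\begin{aligned}
\frac{V_{t+1}(y)-V_t(y)}{2\sigma}\leq{}&f_t(y)-f_t(x_t)+\iprod{\mu_{t+1}}{g_t(y)}\\
&+\kappa_fd_t-\frac{d_t^2}{2\sigma}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Write $z=x_{t+m}$, $w=G_t(y)-G_t(z)$ and $z_s=z+s(y-z)$ for $0<s\leq1$. Convexity and \eqref{eq:mu} give $\mu_t+\sigma G_t(z_s)\leq\mu_{t+1}+s\sigma w$. Since $a\leq b$ implies $\|[a]_+\|\leq\|b\|$, we have
\begin{align*}
0\leq\phi_t(z_s)-\phi_t(z)\leq{}&2s\sigma[F_t(y)-F_t(z)]\\
&+\|\mu_{t+1}+s\sigma w\|^2-\|\mu_{t+1}\|^2\\
&+\|z_s-x_t\|^2-\|z-x_t\|^2.
\end{align*}
Dividing by $2s\sigma$ and letting $s\to0$ yields the optimality condition
\begin{equation}\label{eq:opt}
\begin{aligned}
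\frac{1}{\sigma}\iprod{z-x_t}{z-y}\leq{}&F_t(y)-F_t(z)\\
&+\iprod{\mu_{t+1}}{G_t(y)-G_t(z)}.
\end{aligned}
\end{equation}
For $y=x_t$, the left side equals $d_t^2/\sigma$. By \eqref{eq:F}, \eqref{eq:G} and $\mu_{t+1}\geq0$, the right side is at most $(\kappa_f+\kappa_g\|\mu_{t+1}\|_1)d_t$. This proves \eqref{eq:length}.

For general $y$, we use
\begin{align*}
2\iprod{z-x_t}{z-y}&=d_t^2+\|z-y\|^2-\|x_t-y\|^2,\\
2\sigma\iprod{\mu_{t+1}}{G_t(z)}&=2\iprod{\mu_{t+1}}{\mu_{t+1}-\mu_t}\\
&\geq\|\mu_{t+1}\|^2-\|\mu_t\|^2,
\end{align*}
where the second equality follows from \eqref{eq:mu} and $\iprod{[a]_+}{a}=\|[a]_+\|^2$. The final expressions in these two relations add up to $V_{t+1}(y)-V_t(y)+d_t^2$. By \eqref{eq:opt}, this quantity is therefore at most
\[
2\sigma\big[F_t(y)-F_t(z)+\iprod{\mu_{t+1}}{G_t(y)}\big].
\]
Inserting $F_t(y)\leq f_t(y)$, $G_t(y)\leq g_t(y)$ and $F_t(z)\geq f_t(x_t)-\kappa_fd_t$ gives \eqref{eq:energy}.
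\end{proof}

Taking $y$ to be the Slater point bounds the multipliers, both uniformly and on average.

\begin{lemma}\label{lem:multiplier}
Under Assumptions \ref{assu:bounded}--\ref{assu:model},
\[
\max_{0\leq t\leq T}\|\mu_t\|^2\leq B^2+mD^2,\quad
\sum_{t=1}^{T}\|\mu_t\|_1\leq BT+\frac{mD^2}{2\sigma\varepsilon_0}.
\]
\end{lemma}
\begin{proof}
Write $V_t=V_t(\widehat{x})$. Each of $f_t(\widehat{x})-f_t(x_t)$ and $\kappa_fd_t$ is at most $\kappa_fD$, and $\iprod{\mu_{t+1}}{g_t(\widehat{x})}\leq-\varepsilon_0\|\mu_{t+1}\|_1$. Hence \eqref{eq:energy} gives
\begin{equation}\label{eq:drift}
V_{t+1}-V_t\leq2\sigma\varepsilon_0\big(B-\|\mu_{t+1}\|_1\big).
\end{equation}
Let $V_k$ be the largest of $V_0,\ldots,V_T$. If $k=0$, then $\mu_k=0$. If $k\geq1$, then $V_k-V_{k-1}\geq0$, and \eqref{eq:drift} forces $\|\mu_k\|_1\leq B$. In both cases $\|\mu_k\|\leq B$, so \eqref{eq:sandwich} shows that, for every $t$,
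\[
\|\mu_t\|^2\leq V_t\leq V_k\leq B^2+mD^2.
\]
For the second bound, sum \eqref{eq:drift} over $t\in[T]$ and use $V_T\geq0$ and $V_0\leq mD^2$.
\end{proof}

Taking $y$ to be the benchmark bounds the regret.

\begin{theorem}\label{th:regret}
Under Assumptions \ref{assu:bounded}--\ref{assu:model}, the method \eqref{eq:MALM} with the stepsizes \eqref{eq:stepsize} satisfies
\[
\Reg(T)\leq\frac{\kappa_f^2+D^2}{2}\sqrt{(\tau+1)T}.
\]
\end{theorem}
\begin{proof}
Put $y=x^*$ in \eqref{eq:energy}. We have $\iprod{\mu_{t+1}}{g_t(x^*)}\leq0$ and $\kappa_fd_t-d_t^2/(2\sigma)\leq\sigma\kappa_f^2/2$. Summation over $t\in[T]$ gives
\[
\Reg(T)\leq\frac{\sigma T\kappa_f^2}{2}+\frac{V_0(x^*)}{2\sigma}
\leq\frac{\sigma T\kappa_f^2}{2}+\frac{mD^2}{2\sigma},
\]
which is the stated bound by \eqref{eq:stepsize}.
\end{proof}

The constraint violation follows from the bounds on the step length and on the multipliers.

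\begin{theorem}\label{th:constraint}
Under Assumptions \ref{assu:bounded}--\ref{assu:model}, the method \eqref{eq:MALM} with the stepsizes \eqref{eq:stepsize} satisfies, for every $i$ and with $m=\tau+1$,
\begin{align*}
\Vio^{(i)}(T)\leq{}&\sqrt{(B^2/m+D^2)T}\\
&+\kappa_g(\kappa_f+\kappa_gB)\sqrt{mT}+\frac{\kappa_g^2D^2m}{2\varepsilon_0}.
\end{align*}
\end{theorem}
\begin{proof}
By \eqref{eq:G}, and then by \eqref{eq:mu} and \eqref{eq:length},
\begin{align*}
g_t^{(i)}(x_t)&\leq G_t^{(i)}(x_{t+m})+\kappa_gd_t\\
&\leq\frac{\mu_{t+1}^{(i)}-\mu_t^{(i)}}{\sigma}+\sigma\kappa_g(\kappa_f+\kappa_g\|\mu_{t+1}\|_1).
\end{align*}
Since $\mu_0=0$, summation over $t\in[T]$ gives
\[
\Vio^{(i)}(T)\leq\frac{\|\mu_T\|}{\sigma}+\sigma T\kappa_g\kappa_f+\sigma\kappa_g^2\sum_{t=1}^T\|\mu_t\|_1.
\]
Now insert the two bounds of Lemma \ref{lem:multiplier} and use \eqref{eq:stepsize}.
\end{proof}

Because $m\leq T$, we have $m\leq\sqrt{mT}$, and therefore
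\[
\Vio^{(i)}(T)\leq\cO\big(\sqrt{(\tau+1)T}\big).
\]
The rate of \cite{LXZ2022} is worse than the rate $\cO(\tau^{1/4}T^{3/4})$ of \cite{CZP2021} once $\tau$ exceeds $T^{1/5}$, and the experiments in \cite{LXZ2022} led its authors to suggest that it could be improved. Theorem \ref{th:constraint} confirms this, since its rate is at least as good as both for all $1\leq\tau<T$.

\section{Comparison with Existing Results}\label{sec:compare}
\subsection{The Original Constants}
We verify that the theorems of \cite{LXZ2022} follow with their stated constants. That paper assumes in addition that the vector of constraint models has norm at most $\nu_g$ on $\cC$. Its regret bound \cite[Theorem 2]{LXZ2022} is $\frac12(\kappa_f^2+\nu_g^2+D^2)\sqrt{mT}$, which is larger than that of Theorem \ref{th:regret}. Its violation bound \cite[Theorem 3]{LXZ2022}, stated for $T>mp\kappa_g^2$, is
\begin{equation}\label{eq:old}
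\begin{aligned}
&\kappa_2+2\sqrt{p}\kappa_g^2(\nu_g+\kappa_2)m+4\sqrt{p}\kappa_g^2\kappa_3m^{3/2}\sqrt{T}\\
&+(\kappa_0+\kappa_1)\sqrt{T/m}\\
&+[2\kappa_3+2\kappa_g\kappa_f+2\sqrt{p}\kappa_g^2(\kappa_0+\kappa_1)]\sqrt{mT},
\end{aligned}
\end{equation}
where
\begin{gather*}
\kappa_0=2B,\quad\kappa_1=\frac{D^2}{\varepsilon_0},\quad\kappa_2=\frac{\nu_g^2}{\varepsilon_0}-\nu_g,\\
\kappa_3=2\nu_g+\frac{\varepsilon_0}{2}+\frac{8\nu_g^2}{\varepsilon_0}\log\frac{32\nu_g^2}{\varepsilon_0^2}.
\end{gather*}
From $G_t^{(i)}(\widehat{x})\leq-\varepsilon_0$ we get $\nu_g\geq\varepsilon_0$, so $\kappa_2\geq0$ and $\kappa_3\geq\varepsilon_0$. The arithmetic--geometric mean inequality gives
\[
\sqrt{\frac{B^2}{m}+D^2}\leq\frac{B}{\sqrt{m}}+D\leq\frac{B+\kappa_1}{\sqrt{m}}+\frac{\varepsilon_0\sqrt{m}}{4}.
\]
Together with $m\leq\sqrt{mT}$, this shows that the bound in Theorem \ref{th:constraint} is at most
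\[
\Big(\frac{\kappa_0}{2}+\kappa_1\Big)\sqrt{\frac{T}{m}}
+\Big[\frac{\varepsilon_0}{4}+\kappa_g\kappa_f+\frac{\kappa_g^2(\kappa_0+\kappa_1)}{2}\Big]\sqrt{mT}.
\]
The last two lines of \eqref{eq:old} dominate this expression term by term, and the first line is nonnegative. Thus \cite[Theorem 3]{LXZ2022} follows. The case $m=1$ of the two comparisons gives \cite[Theorem 1]{LXZ2022}.

\subsection{The Window Argument}
The maximum argument also replaces the window argument of \cite{NYu2017} in its own setting. There, the queue vectors satisfy $Q_1=0$ and $\|Q_{t+1}\|\leq\|Q_t\|+\delta$ for a constant $\delta$. With $W_t:=\frac12\|Q_t\|^2+\alpha\|x_{t-1}-\widehat{x}\|^2$, the one-round estimate \cite[Lemma 5]{NYu2017} reads
\[
W_{t+1}-W_t\leq c-\varepsilon_0\|Q_t\|,\quad t\geq1,
\]
where $c>0$ does not depend on $t$. If $W_k$ is the largest of $W_1,\ldots,W_t$, then $k=1$ or $\|Q_{k-1}\|\leq c/\varepsilon_0$. Hence
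\[
\|Q_t\|^2\leq2W_k\leq(c/\varepsilon_0+\delta)^2+2\alpha D^2.
\]
For the parameters of \cite{NYu2017}, we have $c=\cO(\sqrt{T})$ and $\alpha=\cO(T)$, and this is the $\cO(\sqrt{T})$ queue bound of that paper.

\section{Conclusion}\label{sec:conclude}
We have derived the regret and constraint violation bounds of MALM from one optimality condition and one energy function. The multiplier bound, previously the longest part of the analysis, is obtained by looking at the maximum of the energy. The same calculation removes a factor $\tau+1$ from the violation bound.

The maximum argument needs a point that is strictly feasible in every round. It does not apply as it stands when Slater's condition holds only in expectation \cite{YNW2017}, and it would be interesting to see how far the same energy shortens the analysis in that setting.

\end{document}
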